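# Lower bounds for finite-dimensional approximations of Riemannian distances between Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized affine-invariant Riemannian and Log-Hilbert-Schmidt distances between Gaussian processes can be approximated by distances between $m\times m$ matrices at a polynomial, dimension-independent rate. The known constants grow as the regularization parameter $\gamma$ decreases. We ask whether a better choice of matrices can remove this dependence. For the Log-Hilbert-Schmidt distance it can. For the affine-invariant distance, we show that no polynomial rate holds uniformly in $\gamma$. For every large $m$ we construct $(\log m)^{O(1)}$ Gaussian processes whose pairwise distances cannot be reproduced by any $m\times m$ positive definite matrices with relative error $(\log m)^{-C}$. Thus $n$ processes at relative error $\varepsilon$ can require matrices of size $\exp(\min\{n,1/\varepsilon\}^{c})$. For exact representation, the required size is unbounded already for 36 processes.

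## 1 Introduction

This work concerns the approximation by finite matrices of the affine-invariant Riemannian distance [2] and the Log-Hilbert-Schmidt distance [3] between Gaussian processes. Minh [1] showed that both are recovered from normalized covariance matrices at $m$ random points. Take $n$ processes with variances at most one and regularization $\gamma\le1$. His result and a union bound give, for $m\ge\log n$, matrices that reproduce all squared affine-invariant distances with error

$$O\big(\gamma^{-8}\sqrt{(\log n)/m}\big).\tag{1}$$

For the Log-Hilbert-Schmidt distance the same holds with $\gamma^{-3}$. Estimates of this kind were later obtained for other divergences [4].

Very small values of $\gamma$ occur in practice, and the experiments in [1] use $\gamma=10^{-9}$. One may hope to do better with matrices chosen from the data, as in geometry-aware dimension reduction [5]. We prove lower bounds that hold for *every* choice of matrices, even with full knowledge of the covariance functions.

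**Contributions of this work.**

1. We show that the affine-invariant distances among $(\log m)^{O(1)}$ processes can force a relative error of $(\log m)^{-C}$ on all $m\times m$ matrices. This happens once $1/\gamma$ is quasi-polynomial in $m$. In particular, no matrix size polynomial in $n$ and $1/\varepsilon$ suffices for relative error $\varepsilon$.
2. We show that no bound on the matrix size suffices to represent the affine-invariant distances among 36 processes exactly.

In contrast, size about $\sqrt{2n}$ represents all Log-Hilbert-Schmidt distances exactly.

**Related work.** Logarithmic dimension suffices to approximate $n$ points in Hilbert space [6] and in hyperbolic space [7]. In $\ell_p$, dimension $\binom n2$ suffices with no error [8]. Polynomial lower bounds are known for $\ell_1$ [9] and for the nuclear norm [10]. The closest result is due to Regev and Vidick [11]. They used Clifford algebras to show that distortion $1+n^{-C}$ in the nuclear norm can require exponentially large matrices. We are not aware of an earlier superpolynomial bound for the affine-invariant distance.

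Like [11], we extract approximate algebraic relations from distances. Here, however, distances do not determine spectra, since tensor powers of matrices with determinant one have proportional distances. The relations appear only after truncating spectra and changing the base point. The change of base point follows the balancing idea of Kempf and Ness [12], see also [13, 14]. Our use of submodularity is modeled on the lattice structure of affine buildings [15]. The final dimension bound adapts the random access code argument of Nayak [16], see also [17].

## 2 Distances between Gaussian processes

We work under the following assumptions, which imply those of [1].

1. **A1** $T=[0,1]$, with Lebesgue measure.
2. **A2** $\xi^i\sim\mathrm{GP}(0,K^i)$, $1\le i\le n$, where each $K^i$ is continuous and $K^i(x,x)\le1$ on $T$.

Let $C_{K^i}$ be the integral operator on $\mathcal L^2(T)$ with kernel $K^i$, and put $C_i^\gamma=\gamma I+C_{K^i}$. The two distances are

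$$D^\gamma_{\rm aiHS}(\xi^i,\xi^j)=\big\|\log[(C_i^\gamma)^{-1/2}C_j^\gamma(C_i^\gamma)^{-1/2}]\big\|_{\rm HS},\qquad D^\gamma_{\rm logHS}(\xi^i,\xi^j)=\|\log C_i^\gamma-\log C_j^\gamma\|_{\rm HS}.$$

### 2.1 Background: The vector-valued distance

We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\prec$ for majorization. The vector $\lambda(X)$ lists the eigenvalues of $X$ in decreasing order. For $A,B\in\mathrm{Sym}^{++}(m)$, put

$$\Lambda(A,B)=\log\lambda(A^{-1}B),\qquad d(A,B)=|\Lambda(A,B)|.$$

Then $d$ is the affine-invariant distance, and $\Lambda$ is invariant under simultaneous congruence. Interchanging $A$ and $B$, or inverting both, negates $\Lambda$ and reverses its order. We use the following known facts.

**(F1)** The Gelfand-Naimark theorem [18, Section III.4] gives $\Lambda(A,C)-\Lambda(A,B)\prec\Lambda(B,C)$. Hence $\Lambda(A,C)\prec\Lambda(A,B)+\Lambda(B,C)$. Also, replacing an argument $B$ by $C$ changes $\Lambda$ by at most $\|\Lambda(B,C)\|_p$ in $\ell_p$.

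**(F2)** For symmetric $X,Y$, we have $\lambda(Y-X)\prec\Lambda(e^X,e^Y)$, and so $\|Y-X\|\le d(e^X,e^Y)$. This is the exponential metric increasing property [19] for the Ky Fan norms, applied after adding a large multiple of $I$ to $Y$.

**(F3)** Closed balls are compact. A matrix $P$ is a metric midpoint of $A$ and $B$ if and only if $B=PA^{-1}P$. For $0\le\delta\le1$,

$$d(e^{\delta Y},A)^2\le(1-\delta)d(I,A)^2+\delta\,d(e^Y,A)^2-\delta(1-\delta)\|Y\|^2.$$

See [20, Chapter 6].

**(F4)** For symmetric $m\times m$ contractions $Z_1,\dots,Z_q$ and independent uniform signs $y_i$, we have $\mathbb E\,\lambda_{\max}(\sum_iy_iZ_i)\le\sqrt{2q\log m}$ [21, Theorem 4.6.1].

The letter $c$ denotes positive absolute constants, and constants in $O(\cdot)$ are absolute.

## 3 Approximation of distances by finite matrices

Write $D_{ij}=D^\gamma_{\rm aiHS}(\xi^i,\xi^j)$. Matrices $M_1,\dots,M_n\in\mathrm{Sym}^{++}(m)$ *represent the processes with relative error $\varepsilon$* if, for some $\alpha>0$,

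$$|\alpha\,d(M_i,M_j)-D_{ij}|\le\varepsilon D_{ij}\qquad\text{for all }i,j.$$

The covariance matrices and orthogonal projections in [1] are particular choices, with $\alpha=1$. Let $\mathfrak m(n,\varepsilon)\in\mathbb N\cup\{\infty\}$ be the least $m$ for which such matrices exist for all $\gamma>0$ and all $n$ processes satisfying A1-A2. A representation can always be enlarged by an identity block.

**The Log-Hilbert-Schmidt distance.** The analogous problem has a simple answer. The $n$ operators $\log(I+C_{K^i}/\gamma)$ span an affine Euclidean space of dimension at most $n-1$. If $m(m+1)/2\ge n-1$, embed this space isometrically in $\mathrm{Sym}(m)$ and exponentiate. The resulting Log-Euclidean distances equal the Log-Hilbert-Schmidt distances, whatever the value of $\gamma$.

**The affine-invariant distance.** Our main result is the following.

**Theorem 1 (Lower bound for approximation of the affine-invariant Riemannian distance).** *There are absolute constants $C,m_0$ with the following property. Let $m\ge m_0$ and $0<\gamma\le\exp(-(\log m)^C)$. There are $n\le6(\log m)^{22}$ processes satisfying A1-A2 such that, for all $M_1,\dots,M_n\in\mathrm{Sym}^{++}(m)$ and all $\alpha>0$, some pair $i,j$ satisfies*

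$$|\alpha\,d(M_i,M_j)-D_{ij}|>\max\{1,\ (\log m)^{-C}D_{ij}\}.$$

Taking $m=\lceil\exp(\min\{n,1/\varepsilon\}^c)\rceil$ with $c$ small, and repeating processes if necessary, gives the next statement.

**Corollary 2.** *If $\min\{n,1/\varepsilon\}$ is sufficiently large, then $\mathfrak m(n,\varepsilon)\ge\exp(\min\{n,1/\varepsilon\}^c)$.*

**Theorem 3 (No size bound for exact representation).** *For every odd $N\ge3$ and every sufficiently small $\gamma$, there are 36 processes satisfying A1-A2 whose smallest exact representation has size $N$. In particular, $\mathfrak m(36,0)=\infty$.*

**Remark.** For $\gamma\ge m^{-1/17}$ and $n\le m$, the bound (1) decays polynomially in $m$. Thus the range of $\gamma$ in Theorem 1 has the right form, apart from the exponent $C$, which we have not optimized. We do not know whether $\mathfrak m(n,\varepsilon)$ is superpolynomial in $n$ for a fixed $\varepsilon>0$, or whether it is finite for all $n$ and all $\varepsilon>0$.

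### 3.1 Orthogonal tripods

The example for Theorem 1 consists of $q$ mutually orthogonal tripods with a common center $G_0$. Further points prevent the tripods from acting on disjoint blocks of coordinates.

A *$(q,R,\varepsilon)$-configuration* is a family of positive definite matrices $G_0,H,A_{ia},V_i,W_i$, with $1\le i\le q$ and $1\le a\le3$, that has the following distances up to an additive error $\varepsilon R$.

| Distance | Pairs |
|---|---|
| $R$ | $(G_0,A_{ia})$, $(G_0,H)$, $(V_i,H)$, $(W_i,A_{i1})$ |
| $\sqrt2R$ | $(A_{ia},A_{jb})$ for $i\ne j$, and $(H,A_{i1})$ |
| $2R$ | $(A_{ia},A_{ib})$ for $a\ne b$, and $(V_i,G_0)$, $(W_i,G_0)$ |
| $(1+\sqrt2)R$ | $(V_i,A_{i1})$, $(W_i,H)$ |

**Proposition 4 (Existence in exponential size).** *For $q\in\mathbb N$ and $t\ge1$, there is a $(q,2^{q/2+1}t,O(1/t))$-configuration in $\mathrm{Sym}^{++}(2^{q+3})$ with $G_0=I$ and all eigenvalues in $[e^{-2t},e^{2t}]$.*

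**Proposition 5 (Non-existence in small size).** *Let $m$ be sufficiently large, $q=\lceil(\log m)^{22}\rceil$, $\varepsilon=q^{-308}$, and $R\ge m^2$. Then $\mathrm{Sym}^{++}(m)$ contains no $(q,R,\varepsilon)$-configuration.*

## 4 Proofs of main results

### 4.1 Proofs for the construction

**Lemma 6.** *Let $B_1,\dots,B_n\in\mathrm{Sym}^{++}(N)$ have eigenvalues in $[1/b,b]$, and let $0<\gamma\le1/(2Nb^2)$. Then there are processes satisfying A1-A2 with $D_{ij}=d(B_i,B_j)$.*

**Proof.** Let $e(x)=(\sqrt2\cos\pi lx)_{l=1}^N$ and $K^i(x,y)=\gamma\,e(x)^T(bB_i-I)e(y)$. These are continuous covariance functions with $K^i(x,x)\le2N\gamma b^2\le1$. In the cosine basis, $C_i^\gamma=\gamma bB_i\oplus\gamma I$. ∎

**Proof of Proposition 4.** Let $\Theta,\Theta'$ be symmetric matrices with orthonormal eigenbases ordered by decreasing eigenvalues. Suppose that the matrix of inner products between the two bases has nonzero leading principal minors. Then

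$$\Lambda(e^{-t\Theta},e^{t\Theta'})-t\big(\lambda(\Theta)+\lambda(\Theta')\big)\quad\text{is bounded for }t\ge0.\tag{2}$$

Indeed, the sum of the first $r$ entries of $\Lambda$ is twice the logarithm of the operator norm of $\wedge^r(e^{t\Theta/2}e^{t\Theta'/2})$. This norm is at most $\exp[\frac t2\sum_{l\le r}(\lambda_l(\Theta)+\lambda_l(\Theta'))]$. It is at least the same quantity times the absolute value of the $r$th leading minor.

Let $J_1,J_2,J_3$ be the reflections of $\mathbb R^2$ in three lines at mutual angles $\pi/3$. On $\mathbb R^8\otimes\mathbb R^2$, put

$$X_a=\mathrm{diag}(\sin\tfrac{\pi l}4)_{l=1}^8\otimes J_a,\qquad Y=\mathrm{diag}(\cos\tfrac{\pi l}4)_{l=1}^8\otimes I.$$

Each $X_a$ commutes with $Y$. The matrices $\pm X_a$, $\pm Y$ and $\pm(X_1-Y)/\sqrt2$ all have the same spectrum, with Frobenius norm $\sqrt8$. Choose $\Theta$ with this spectrum and a generic eigenbasis, so that (2) applies with each of them as $\Theta'$. Define

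$$G_0=I,\quad H=e^{tY},\quad A_a=e^{tX_a},\quad V=H^{1/2}e^{-t\Theta}H^{1/2},\quad W=A_1^{1/2}e^{-t\Theta}A_1^{1/2}.$$

These matrices have the required distances for one tripod, with $R=\sqrt8\,t$ and error $O(1)$. For the pairs $(A_a,A_b)$, apply (2) in each $2\times2$ block. For the pairs containing $V$ or $W$, apply (2) after a congruence by $H^{-1/2}$ or $A_1^{-1/2}$, respectively. The remaining pairs commute.

On $\mathbb R^8\otimes(\mathbb R^2)^{\otimes q}$, let $A_{ia},V_i,W_i$ act as $A_a,V,W$ on $\mathbb R^8$ and the $i$th copy of $\mathbb R^2$, and as the identity on the other copies. Extend $G_0$ and $H$ in the same way. This multiplies the distances above by $2^{(q-1)/2}$. For $i\ne j$, the logarithms of $A_{ia}$ and $A_{jb}$ commute and are orthogonal, so $d(A_{ia},A_{jb})=\sqrt2R$. ∎

### 4.2 Proofs for the log-determinant defect

Fix $s>0$ and $A,B\in\mathrm{Sym}^{++}(m)$. Put $A'=e^{-s}A$ and $B'=e^sB$, and define

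$$\mathcal I(G)=\mathcal I_s(G;A,B)=\log\frac{\det(G+A')\det(G+B')}{\det G\,\det(A'+B')}.$$

With $\varphi(x)=\log(1+e^x)$, this can be written as

$$\mathcal I(G)=\sum_{l=1}^m\Big[\varphi(\Lambda_l(G,A)-s)+\varphi(\Lambda_l(B,G)-s)-\varphi(\Lambda_l(B,A)-2s)\Big].\tag{3}$$

Thus $\mathcal I$ is a defect in a truncated triangle inequality. We show that it is small near the midpoint of $A$ and $B$, that it stays small under maxima and minima, and that it controls commutators.

**Lemma 7.** *We have $\mathcal I\ge0$ and $|\mathcal I(G)-\mathcal I(G')|\le2\|\Lambda(G,G')\|_1$. If $G$ and $G'$ commute, then*

$$\mathcal I(\max(G,G'))+\mathcal I(\min(G,G'))\le\mathcal I(G)+\mathcal I(G')+2m,$$

*where the maximum and minimum are taken in a common eigenbasis.*

**Proof.** Since $G^{-1}\ge(G+B')^{-1}$,

$$\frac{\det(G+A')}{\det G}\ge\frac{\det(G+B'+A')}{\det(G+B')}\ge\frac{\det(A'+B')}{\det(G+B')}.$$

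Hence $\mathcal I\ge0$. The Lipschitz bound follows from (3) and (F1).

Let $G_+$ and $G_-$ be the maximum and minimum, and put $E=G+A'$ and $E'=G'+A'$. Then $G_++A'\le E+E'$. Also $G_-+A'$ is at most both $E$ and $E'$, so $2(G_-+A')^{-1}\ge E^{-1}+E'^{-1}$. Taking determinants gives

$$\det(G_++A')\det(G_-+A')\le2^m\det E\,\det E'.$$

The same holds with $B'$ in place of $A'$, and $\det G_+\det G_-=\det G\det G'$. ∎

**Lemma 8.** *Let $d(E,A),d(E,B)\le2R$, and put $\Delta=d(E,A)^2+d(E,B)^2-\frac12d(A,B)^2$. Let $0<w\le s/4$ and $|u|\le s/4$. If $r$ entries of $\frac12\Lambda(B,A)$ lie within $w$ of $s$, then*

$$\mathcal I(e^uE)\le\frac{\Delta+48u^2R^2/s^2}{w}+wr+2m.$$

**Proof.** Put $x=\Lambda(E,A)$, $y=\Lambda(B,E)$ and $z=\frac12\Lambda(B,A)$. By (F1), $2z\prec x+y$. Summation by parts gives $\langle v,x+y-2z\rangle\ge0$ for every nonincreasing vector $v$. Hence all three terms in

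$$\Delta=|x-z|^2+|y-z|^2+2\langle z,x+y-2z\rangle$$

are nonnegative.

Let $\chi(v)=\frac1{2w}\int_{s-w}^{s+w}(v-s')_+\,ds'$. Then $0\le\chi''\le1/(2w)$ almost everywhere. The difference $\chi(v)-(v-s)_+$ lies in $[0,w/4]$ and vanishes for $|v-s|\ge w$. Since $0\le\varphi(v)-v_+\le1$, formula (3) gives

$$\mathcal I(e^uE)\le\sum_l\big[\chi(x_l-u)+\chi(y_l+u)-2\chi(z_l)\big]+wr+2m.$$

Expand each summand at $z_l$. The first-order terms sum to $\langle\chi'(z),x+y-2z\rangle$. The vector $z/(2w)-\chi'(z)$ is nonincreasing, so this sum is at most $\Delta/(4w)$.

The $l$th remainder is at most $[(x_l-z_l)^2+(y_l-z_l)^2+2u^2]/(2w)$. It vanishes unless one of $x_l,y_l,z_l$ exceeds $s/2$, which happens for at most $48R^2/s^2$ indices. Summing proves the bound. ∎

**Lemma 9.** *Put $\tilde P^+=(I+e^sA^{-1})^{-1}$ and $\tilde P^-=(I+e^sB)^{-1}$. For symmetric $M$, the function $h(t)=\mathcal I(e^{tM})$ satisfies $h'(0)=-\mathrm{tr}[(\tilde P^+-\tilde P^-)M]$. If $M=\pm Q$ for an orthogonal projection $Q$, then for every $\ell\ge2$,*

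$$\tfrac14\big(\|[\tilde P^+,M]\|^2+\|[\tilde P^-,M]\|^2\big)\le\mathrm{tr}[(\tilde P^+-\tilde P^-)M]+\frac2\ell\,\mathcal I(e^{\ell M}).$$

**Proof.** The first claim follows by differentiating $\log\det$. Let $p_l^\pm\in[0,1]$ be the eigenvalues of $Q\tilde P^\pm Q$ on the range of $Q$. Since $e^{tQ}=I+(e^t-1)Q$, for all real $t$ we have

$$\mathcal I(e^{tQ})-\mathcal I(I)=\sum_l\log(1-p_l^++p_l^+e^{-t})+\sum_l\log(1-p_l^-+p_l^-e^{t}).$$

Each function $\log(1-p+pe^{\pm t})$ is convex. Its derivative increases by at least $p(1-p)/2$ between $t=0$ and $t=\log2$. Moreover,

$$\sum_lp_l^\pm(1-p_l^\pm)\ge\|\tilde P^\pm Q\|^2-\|Q\tilde P^\pm Q\|^2=\tfrac12\|[\tilde P^\pm,Q]\|^2.$$

So the left side of the claimed inequality is at most $h'(\log2)-h'(0)$. Since $h$ is convex and nonnegative, $h'(\log2)\le h(\ell)/(\ell-\log2)\le2h(\ell)/\ell$. ∎

### 4.3 Proofs for overlapping projections

The first lemma bounds the overlap of two spectral projections from below. The second bounds from above the overlap of many almost commuting ones.

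**Lemma 10.** *Let $X,Y$ be symmetric with $\|X\|,\|Y\|\le2R$, and let $0<s<\tau$. Put $P=\mathbf 1(|X|>s)$ and $Q=\mathbf 1(|Y|>s)$. Then*

$$\mathrm{tr}(X-\tau I)_++\mathrm{tr}(Y-\tau I)_+-\mathrm{tr}(X+Y-\tau I)_+\le\frac{8sR^2}{\tau^2}+6R\|PQ\|.$$

**Proof.** Let $P'=\mathbf 1(X>\tau)$, $Q'=\mathbf 1(Y>\tau)$ and $Q''=(I-P)Q'(I-P)$. Since $0\le P'+Q''\le I$,

$$\mathrm{tr}(X+Y-\tau I)_+\ge\mathrm{tr}[(P'+Q'')(X+Y-\tau I)].$$

We have $\mathrm{tr}\,Q''\le\mathrm{tr}\,Q'$ and $\|Q''-Q'\|\le2\|PQ\|$. The right side therefore splits into four terms satisfying

$$\begin{aligned}
\mathrm{tr}[P'(X-\tau I)]&=\mathrm{tr}(X-\tau I)_+,&\mathrm{tr}(P'Y)&\ge-s\,\mathrm{tr}\,P'-2R\|PQ\|,\\
\mathrm{tr}[Q''(Y-\tau I)]&\ge\mathrm{tr}(Y-\tau I)_+-4R\|PQ\|,&\mathrm{tr}(Q''X)&\ge-s\,\mathrm{tr}\,Q'.
\end{aligned}$$

Finally, $\mathrm{tr}\,P'$ and $\mathrm{tr}\,Q'$ are at most $4R^2/\tau^2$. ∎

**Lemma 11.** *Let $Z_i,U_i$, $1\le i\le q$, be symmetric $m\times m$ matrices with $Z_i^3=Z_i$ and $U_i^2=I$. Suppose that, for all $i$ and all $j\ne i$,*

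$$\|U_iZ_i+Z_iU_i-Z_i^2\|\le\zeta,\qquad\|[Z_j,Z_i]\|\le\zeta,\qquad\|[U_j,Z_i]\|\le\zeta.$$

*Then every orthogonal projection $Q$ satisfies*

$$\sum_i\mathrm{tr}(Z_i^2Q)\le2\sqrt{q\log m}\ \mathrm{tr}\,Q+O\big(q^2\zeta\sqrt{\mathrm{tr}\,Q}\big).$$

**Proof.** Matrix error terms are measured in the Frobenius norm. Let $\Pi_i$ take the block diagonal part of a matrix with respect to the eigenspaces of $Z_i$. Distinct eigenvalues of $Z_i$ differ by at least one, so $\|\Pi_iM-M\|\le\|[Z_i,M]\|$. Define

$$\mathcal T_iM=\tfrac12\Pi_i(M+U_iMU_i),\qquad\mathcal D_iM=\tfrac12Z_i\,\Pi_i(M-U_iMU_i).$$

Both maps are contractions in the Frobenius norm. The maps

$$(\mathcal T_i\pm\mathcal D_i)M=\tfrac12(I\pm Z_i)\,\Pi_iM+\tfrac12(I\mp Z_i)\,\Pi_i(U_iMU_i)$$

preserve positivity and fix $I$. For $j\ne i$, the hypotheses give $\mathcal T_jZ_i=Z_i+O(\zeta)$ and $\mathcal T_j(Z_i^2)=Z_i^2+O(\zeta)$.

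Applying $\Pi_i$ to the first hypothesis gives $2Z_i\Pi_i(U_i)=Z_i^2+O(\zeta)$. Multiplying that hypothesis on the right by $U_i$ gives $U_iZ_iU_i=Z_i^2U_i-Z_i+O(\zeta)$. Hence

$$\Pi_i(U_iZ_iU_i)=-\tfrac12Z_i+O(\zeta),\qquad\mathcal D_iZ_i=\tfrac34Z_i^2+O(\zeta).$$

For independent uniform signs $y_i$, let $\Gamma_y=(\mathcal T_1+y_1\mathcal D_1)\cdots(\mathcal T_q+y_q\mathcal D_q)$. Then

$$\mathbb E\,\Gamma_y\Big(\sum_iy_iZ_i\Big)=\sum_i\mathcal T_1\cdots\mathcal T_{i-1}\mathcal D_i\mathcal T_{i+1}\cdots\mathcal T_qZ_i=\frac34\sum_iZ_i^2+O(q^2\zeta).$$

Each $\Gamma_y$ preserves positivity and fixes $I$. By (F4), the left side is therefore at most $\sqrt{2q\log m}\,I$. Multiply by $Q$ and take the trace. ∎

### 4.4 Proofs for the approximation lower bound

**Proof of Proposition 5.** Suppose that a configuration exists. Put $L=\log m$ and $\eta=q^{-11}$, so that $\varepsilon=\eta^{28}$.

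**Step 1: A common spectrum.** Let $\rho\in\{1,\sqrt2\}$. Suppose that $d(A,B)$, $d(B,C)$ and $d(A,C)$ are within $\varepsilon R$ of $R$, $\rho R$ and $(1+\rho)R$. By (F1), $|\Lambda(A,B)+\Lambda(B,C)|\ge d(A,C)$. Expanding the square gives

$$|\Lambda(B,C)-\rho\Lambda(A,B)|=O(\sqrt\varepsilon R).$$

Apply this to the triples $(V_i,H,G_0)$, $(V_i,H,A_{i1})$, $(W_i,A_{i1},G_0)$ and $(W_i,A_{i1},H)$. With $\mu=\Lambda(H,G_0)$, we obtain

$$|\Lambda(G_0,A_{i1})-\mu|+|\Lambda(H,A_{i1})-\sqrt2\mu|=O(\eta^{14}R).\tag{4}$$

After inverting all matrices if necessary, the positive entries of $\mu$ carry at least half of $|\mu|^2$.

**Step 2: Choice of scale.** Let $F(v)=\sum_l(\mu_l-v)_+$ for $v\ge0$. Then $\int_0^\infty F\ge R^2/5$ and $F\le2R\sqrt m$, and $F$ vanishes beyond $2R$. Hence $vF(v)\ge cR^2/L$ for some $v\in[R/m,2R]$. On the other hand, $vF(v)\le2R^2/\sqrt m$ for $v<R/m$.

Repeated division by $\sqrt2$ leads from the first point into the second range in $O(L)$ steps. At one of these steps, $vF(v)$ drops by at least $cR^2/L^2$. So some $\tau\in[R/m,2R]$ satisfies

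$$2F(\tau)-\sqrt2F(\tau/\sqrt2)\ge\frac{cR^2}{\tau L^2}.\tag{5}$$

Set

$$\sigma=\tau/L^3,\qquad k=R^2/\sigma^2,\qquad\delta=\eta^6,\qquad\ell=\eta^7\sigma.$$

Then $k\ge1$, $\sigma\ge m/L^3$ and $\sigma k\ge R\ge m^2$. Since $1/\eta$ is polynomial in $L$, for large $m$ we have

$$\ell\ge\sqrt m,\qquad m\le\eta^{14}\sigma k.\tag{6}$$

The second inequality absorbs the terms $2m$ in Lemmas 7 and 8.

**Step 3: Choice of threshold.** Consider the $O(q)$ vectors $\pm\Lambda(G_0,A_{ia})$ and $\frac12\Lambda(A_{ib},A_{ia})$. Each has $O(k)$ entries exceeding $\sigma/2$. Choose $s$ uniformly in $[\sigma,2\sigma]$ and apply Markov's inequality. This yields a value of $s$ such that

$$\#\{\text{entries of these vectors within }w\text{ of }s\}=O(qkw/\sigma)\quad\text{for }w\in\{2\eta\sigma,\ \eta^4\sigma\}.\tag{7}$$

Fix this $s$.

**Step 4: Choice of base point.** Let $\mathcal E=\{(1,2),(3,2),(3,1)\}$ and

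$$\Phi(G)=\sum_{i=1}^q\sum_{(a,b)\in\mathcal E}\mathcal I_s(G;A_{ia},A_{ib})\ge0.$$

Apply Lemma 8 with $E=G_0$, $u=0$ and $w=\eta^{14}\sigma$. Here $\Delta=O(\varepsilon R^2)$ and $r=O(k)$, so $\Phi(G_0)=O(q\eta^{14}\sigma k)=O(\eta^{13}\sigma k)$.

Let $G$ minimize $\Phi(G)+\eta\sqrt k\,d(G,G_0)$. Since $\sigma\sqrt k=R$, comparison with $G_0$ gives

$$d(G,G_0)=O(\delta^2R).\tag{8}$$

By minimality, the gradient of $\Phi$ at $G$ has norm at most $\eta\sqrt k$. Apply a congruence to the whole configuration so that $G=I$.

Put $X_{ia}=\log A_{ia}$, and define

$$P_{ia}^\pm=\mathbf 1(\pm X_{ia}>s),\qquad\tilde P_{ia}^\pm=(I+e^{s}e^{\mp X_{ia}})^{-1}.$$

The projections $P^\pm_{ia}$ have rank $O(k)$. By (F1) and (8), $\lambda(X_{ia})$ is within $O(\delta^2R)$ of $\Lambda(G_0,A_{ia})$. Thus $O(\delta^4k/\eta^2)$ entries differ by more than $\eta\sigma$, and (7) gives

$$\#\{\text{eigenvalues of }X_{ia}\text{ within }\eta\sigma\text{ of }s\text{ or }-s\}=O(q\eta k)=O(q^{-10}k).\tag{9}$$

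At every other eigenvalue, $\tilde P^\pm_{ia}$ and $P^\pm_{ia}$ differ by at most $e^{-\eta\sigma}\le e^{-\sqrt m}$. Therefore

$$\|\tilde P_{ia}^\pm-P_{ia}^\pm\|=O(q^{-5}\sqrt k).\tag{10}$$

Define

$$S_i=\sum_{(a,b)\in\mathcal E}(P^+_{ia}-P^-_{ib})=P_{i1}^+-P_{i1}^-+2(P_{i3}^+-P_{i2}^-).$$

The gradient bound, the first claim of Lemma 9, and (10) give

$$\Big\|\sum_iS_i\Big\|=O(q^{-4}\sqrt k).\tag{11}$$

**Step 5: Different tripods almost commute.** Fix $i\ne j$, $(a,b)\in\mathcal E$ and $a'\in\{1,2,3\}$. Write $\mathcal I=\mathcal I_s(\cdot\,;A_{ia},A_{ib})$ and $X=X_{ja'}$. By (F3) and (8),

$$d(e^{\delta X},A_{ia})^2\le\big[(1-\delta)+2\delta-\delta(1-\delta)+O(\delta^2)\big]R^2=(1+O(\delta^2))R^2.$$

The same holds for $A_{ib}$. Hence Lemma 8 applies to both $E=e^{\delta X}$ and $E=I$ with $\Delta=O(\delta^2R^2)$. Take $w=\eta^4\sigma$ and use (6) and (7). For both choices of $E$ and all $|u|\le\delta s$,

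$$\mathcal I(e^uE)=O(q\eta^8\sigma k)=O(q\eta\ell k).$$

Since $\ell\le\delta s$, Lemma 7 gives the same bound for $\mathcal I$ at the two matrices

$$\min\big(e^\ell I,\ \max(I,e^{\delta(X-sI)})\big),\qquad\max\big(e^{-\ell}I,\ \min(I,e^{\delta(X+sI)})\big).$$

Their logarithms equal $\ell P^+_{ja'}$ and $-\ell P^-_{ja'}$, respectively, except at eigenvalues of $X$ within $\ell/\delta=\eta\sigma$ of $\pm s$. There they differ by at most $\ell$. By (9) and the Lipschitz bound in Lemma 7,

$$\mathcal I(e^{\ell M})=O(q\eta\ell k)\qquad\text{for }M\in\{P^+_{ja'},-P^-_{ja'}\}.$$

Lemma 9 and (10) now give, for these $M$,

$$\mathrm{tr}[(P^+_{ia}-P^-_{ib})M]\ge\tfrac18\big(\|[P^+_{ia},M]\|^2+\|[P^-_{ib},M]\|^2\big)-O(q^{-5}k).\tag{12}$$

For $i\ne j$, the inner product $\mathrm{tr}(S_iS_j)$ is a sum of 18 terms of the form (12). Expand the square of (11). It follows that $\sum_i\|S_i\|^2$ plus the sum of all squared commutators that occur is $O(q^{-3}k)$.

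Consequently each $S_i$ has norm $O(q^{-3/2}\sqrt k)$. So does every commutator between one of $P^+_{i1},P^-_{i1},P^+_{i3}$ and one of $P^+_{j1},P^-_{j1}$, for $j\ne i$.

Put $Z_i=P^+_{i1}-P^-_{i1}$ and $U_i=I-2P^+_{i3}$. For any two projections $P,P'$, direct expansion shows that $U=I-2P$ and $Z=2(P'-P)$ satisfy $UZ+ZU=Z^2$. Since $Z_i=2(P^-_{i2}-P^+_{i3})+S_i$, we get

$$\|U_iZ_i+Z_iU_i-Z_i^2\|\le5\|S_i\|.$$

Thus Lemma 11 applies with $\zeta=O(q^{-3/2}\sqrt k)$. Let $Y=-\log H$ and $Q=\mathbf 1(|Y|>s)$. Then $\mathrm{tr}\,Q=O(k)$, and so

$$\sum_i\mathrm{tr}(Z_i^2Q)=O(k\sqrt{qL}).\tag{13}$$

**Step 6: Every tripod overlaps $Q$.** By (4), (8) and (F1), both $\lambda(X_{i1})$ and $\lambda(Y)$ are within $O(\delta^2R)$ of $\mu$. By (F2), $\lambda(X_{i1}+Y)\prec\Lambda(H,A_{i1})$, and the latter vector is within $O(\delta^2R)$ of $\sqrt2\mu$.

The function $v\mapsto\sum_l(v_l-\tau)_+$ is monotone under majorization. It is $(2R/\tau)$-Lipschitz on the ball of radius $2R$. Hence (5) gives

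$$\mathrm{tr}(X_{i1}-\tau I)_++\mathrm{tr}(Y-\tau I)_+-\mathrm{tr}(X_{i1}+Y-\tau I)_+\ge\Big(\frac c{L^2}-O(\delta^2)\Big)\frac{R^2}\tau.$$

Apply Lemma 10, in which $P=Z_i^2$ and $s\le2\tau/L^3$. For large $m$,

$$\|Z_i^2Q\|\ge\frac{cR}{\tau L^2}=\frac{c\sqrt k}{L^5}.$$

Since $\mathrm{tr}(Z_i^2Q)=\|Z_i^2Q\|^2$, comparison with (13) gives $q/L^{10}=O(\sqrt{qL})$. Thus $q=O(L^{21})$, which contradicts $q\ge L^{22}$. ∎

**Proof of Theorem 1.** Take $q,\varepsilon$ as in Proposition 5, and put $t=\varepsilon^{-2}$. To the configuration of Proposition 4, add the three matrices $B_a=e^{tJ_a}\oplus I$. They serve only to control the scale factor $\alpha$. By (2),

$$d(G_0,B_a)=\sqrt2\,t,\qquad d(B_a,B_b)=2\sqrt2\,t+O(1)\quad(a\ne b).$$

There are $n=5q+5$ matrices in total. If $C$ is large enough, then $(\log m)^{-C}\le\varepsilon/3$ and $\gamma\le2^{-q-4}e^{-4t}$. Lemma 6 then provides processes with the same distances.

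Suppose that some matrices $M_i$ and some $\alpha>0$ violate the conclusion. All distances that we have specified are at least $t$, so they are reproduced with relative error at most $\varepsilon/3$. The $M_i$ therefore contain a $(q,R,\varepsilon)$-configuration with $R=2^{q/2+1}t/\alpha$. By Proposition 5, it suffices to show that $R\ge m^2$.

Normalize the matrix representing $G_0$ to be $I$. Let $e^{Y_a}$ represent $B_a$, and put $r=\max_a\|Y_a\|$. Along the segment $Z$ from $Y_a$ to $Y_b$, the curve $e^Z$ has speed

$$\Big\|\int_{-1/2}^{1/2}e^{vZ}(Y_b-Y_a)e^{-vZ}\,dv\Big\|\le e^r\|Y_b-Y_a\|.$$

Therefore

$$(12-O(\varepsilon))r^2\le\sum_{a<b}d(e^{Y_a},e^{Y_b})^2\le e^{2r}\sum_{a<b}\|Y_a-Y_b\|^2\le9e^{2r}r^2.$$

This forces $r\ge1/10$. Since $r\le(1+\varepsilon)\sqrt2\,t/\alpha$, we obtain $R\ge2^{q/2}/10\ge m^2$. ∎

### 4.5 Proofs for exact representations

We use two classical results. Every real square matrix with positive determinant is a product of five symmetric positive definite matrices [22]. For symmetric $X,Y$, the equality $\mathrm{tr}\,e^{X+Y}=\mathrm{tr}(e^Xe^Y)$ holds only if $X$ and $Y$ commute [23].

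**Proof of Theorem 3.** Let $\theta=2\pi/N$ and $X_j=\mathrm{diag}(\cos((l-j)\theta))_{l=1}^N$ for $j=0,1,2$. Then

$$\mathrm{tr}(X_iX_j)=\tfrac N2\cos((i-j)\theta).$$

The cyclic shift $U$ has determinant one and satisfies $UX_jU^T=X_{j+1}$ for $j=0,1$. Write $U=P_5\cdots P_1$ with each $P_j$ positive definite, and set $P_{j+5}=P_j$. Starting from $Q_0=e^{X_0}$, define

$$Q_{2j-1}=Q_{2j-2}^{-1},\qquad Q_{2j}=P_jQ_{2j-1}^{-1}P_j.\tag{14}$$

Define $E_j$ by the same recursion, starting from $E_0=I$. Then $Q_{10}=e^{X_1}$, $Q_{20}=e^{X_2}$ and $E_1=E_{10}=I$. Apply Lemma 6 to the 36 matrices

$$I,\quad P_1,\dots,P_5,\quad Q_0,\dots,Q_{21},\quad E_2,\dots,E_9.$$

The resulting processes have an exact representation of size $N$.

Consider any exact representation of size $m$, with scale factor $\alpha$. Denote its matrices by primes, and normalize it so that $I$ is represented by $I$. By (F3), each relation in (14) is a statement about a midpoint, so it also holds for the primed matrices.

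Put $U'=P_5'\cdots P_1'$. The relation $E_{10}'=I$ shows that $U'$ is orthogonal. The matrices $X_j'=\log Q_{10j}'$ then satisfy $U'X_j'U'^T=X_{j+1}'$ for $j=0,1$.

The family contains both $e^{X_j}$ and $e^{-X_j}$. Hence $\alpha\|X_j'\|=\|X_j\|$, and (F2) gives

$$\alpha\|X_i'\pm X_j'\|\le\alpha\,d(e^{X_i'},e^{\mp X_j'})=\|X_i\pm X_j\|.$$

By the parallelogram law, equality holds throughout. So the Gram matrices of the $X_j'$ and the $X_j$ are proportional. It follows that conjugation by $U'$ rotates the plane spanned by $X_0',X_1'$ through the angle $\theta$.

Equality of norms in the majorization (F2) implies $\lambda(X_1'-X_0')=\Lambda(e^{X_0'},e^{X_1'})$. Thus $\mathrm{tr}\,e^{X_1'-X_0'}=\mathrm{tr}(e^{-X_0'}e^{X_1'})$, and $X_0'$ and $X_1'$ commute.

On their span, $\lambda_{\max}$ is therefore the maximum of $m$ linear functionals. It is the support function of a convex polygon, different from $\{0\}$, with at most $m$ vertices. Since $\lambda_{\max}$ is invariant under conjugation, this polygon is invariant under rotation through $2\pi/N$. A nonzero vertex has $N$ distinct images, so $m\ge N$. ∎
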